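# WHERE THE TRUST RADIUS STILL MATTERS: A LOGARITHMIC THRESHOLD FOR FISHER–POLYAK STEPS ON CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chentsov–Polyak Safe Policy Optimization takes a Polyak step along the natural gradient and caps it by a trust radius $\delta$. Its known rates for the objective gap require bounded accumulated metric drift or a small curvature ratio. We determine how far these requirements can be relaxed for convex $\beta$-smooth objectives with exact gradients and known optimal value. Let the metric $F\succeq I$ be $\Lambda$-Lipschitz, and let the start lie within Fisher norm $R$ of a minimizer. For large Polyak–Łojasiewicz (PL) condition number $\kappa$, convergence is guaranteed when $\Lambda\min\{R,\sqrt{\kappa\delta}\}\log\kappa$ is below one absolute constant, and it can fail above another. The largest trust radius that guarantees global convergence in all dimensions is therefore $\Theta(1/(\Lambda^2\kappa\log^2\kappa))$. Without PL, for small $\Lambda R$ and $\delta\ge R^2$, the best gap decays as $O(\beta R^2/T)$ down to a worst-case floor of $\beta R^2\exp(-\Theta(1/(\Lambda R)))$. The lower bounds are attracting periodic orbits for a Gaussian policy and a strongly convex objective. All results also cover the classical Polyak step.

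## 1 INTRODUCTION

A Polyak step moves closer to every minimizer of a convex objective, as measured in the metric that defines the step. It need not lower the objective. A natural-gradient method then changes the metric, and this change can undo the progress. This paper studies how much can be undone over a whole trajectory.

Anonymous (2027) introduced Chentsov–Polyak Safe Policy Optimization (CP-SPO), which uses the smaller of a smooth Polyak step and a Fisher trust-region step. Their convex rate (Theorem 6) carries a product $\Gamma_T$ of one-step metric drifts. For a fixed radius, their estimate of this product (Lemma 5) grows exponentially in $T$. Their PL result (Theorem 9) holds for every radius, but assumes a curvature ratio below four, which their argument ensures when the condition number is below eight. These results leave open whether ill-conditioned problems also tolerate oversized radii.

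We show that they need not, and we locate the boundary. Up to absolute constants, for large $\kappa$ and in the worst case over dimensions, convergence on smooth convex PL objectives is guaranteed exactly when

$$\min\{R,\sqrt{\kappa\delta}\}\ \lesssim\ \frac1{\Lambda\log\kappa}.$$

Either the start must be close or the trust radius must be small.

We establish this in three steps. First, we replace the drift product by a single logarithm, using a multiscale estimate for trajectories on a convex function. Second, we construct attracting cycles that attain the logarithm in dimension $O(\log^3\kappa)$. Third, we identify the role of the geometry. The logarithm disappears for Hessian metrics, such as those of exponential families. Yet every $C^1$ metric other than a scalar function times a constant matrix has a two-cycle on some strongly convex quadratic.

## 2 SETUP AND RELATED WORK

**Objective and step.** Write $\Delta=L(\theta)-\min L$, $g=\nabla L(\theta)$, $d=g^\top F^{-1}g$ and $q=\|F^{-1}g\|^2$, where $F=F(\theta)$. We study

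$$\theta^+=\theta-\eta F^{-1}g,\qquad \eta=\min\left\{\frac{2\Delta}{d+\sqrt{d^2+2\hat\beta q\Delta}},\ \sqrt{\frac{2\delta}{d}}\right\},\tag{1}$$

with no movement at a minimizer. The first entry is the positive root of $\eta d+\hat\beta\eta^2q/2=\Delta$. Throughout, $\hat\beta\in[0,\beta]$ and $\delta\in(0,\infty]$ are arbitrary. The choice $\hat\beta=\beta$ is CP-SPO with exact target, and $\hat\beta=0$ is the classical Polyak rule. Multiplying $L$, $\beta$ and $\hat\beta$ by one positive constant leaves the iterates unchanged.

**Assumption 1** (Convex objective, Lipschitz metric)**.** *The function $L:\mathbb R^n\to\mathbb R$ is convex, nonconstant and $\beta$-smooth, with a minimizer $\theta^\star$. The metric satisfies $F(\theta)\succeq I$ and $\|F(\theta)-F(\theta')\|_{\rm op}\le\Lambda\|\theta-\theta'\|$. The start satisfies $\|\theta_0-\theta^\star\|_{F(\theta_0)}\le R$. Here $\Lambda,R>0$, and we put $\sigma=\Lambda R$.*

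The bound $F\succeq I$ is a choice of units. If $F\succeq\mu_FI$ with Lipschitz constant $\Lambda_F$, rescaling $\theta$ gives $\Lambda=\Lambda_F\mu_F^{-3/2}$ and replaces $\beta$ by $\beta/\mu_F$.

An instance has *condition number at most $\kappa$* if the Fisher-norm PL inequality $d\ge2\mu\Delta$ holds everywhere with $\mu=\beta/\kappa$. Assumption 1 gives $q\le d\le\|g\|^2\le2\beta\Delta$. Hence $\kappa\ge1$, and away from minimizers

$$\min\left\{\frac2{5\beta},\sqrt{\frac{\delta}{\beta\Delta}}\right\}\le\eta\le\frac\Delta d,\qquad L(\theta^+)\le L(\theta)-\eta d+\beta\delta.\tag{2}$$

**Objective-based step sizes.** Fixed-metric rates go back to Polyak (1987) and Hazan & Kakade (2019). He et al. (2025) prove their tightness and find that their worst-case trajectory is unstable for the classical step. Orabona & D'Orazio (2025) obtain cycles by underestimating the optimal value. Our cycles use the exact value, and those of Theorem 3 attract an open set of starts.

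**Variable metrics.** Variable-metric Fejér theory assumes summable drift (Combettes & Vũ, 2013), which amounts to bounded $\Gamma_T$. Abdukhakimov et al. (2023) propose preconditioned stochastic Polyak steps. Davis & Jiang (2022) prove local linear convergence of a Gauss–Newton–Polyak method for sharp composite objectives. Their hypotheses differ from ours, and their neighbourhood shrinks polynomially with their condition number.

**Circulation.** For a Hessian metric, a Bregman divergence is a natural potential (Gunasekar et al., 2021). In online learning, nonzero circulation can force linear regret (Barakat et al., 2026; Soleymani et al., 2026). There an adversary changes the loss to steer the learner around a loop. Here all gradients come from one convex function, and the question is how much circulation this permits.

**Borrowed tools.** The upper bound combines the partition refinement of Young (1936) with comparison to earlier iterates, as in Shamir & Zhang (2013). The lower bound follows Goujaud et al. (2023) in interpolating a cycle built from roots of unity. Sampling frequencies with harmonic weights to keep a sine sum small is an idea from Bourgain (1984).

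## 3 CONVERGENCE WITHOUT A DRIFT PRODUCT

**Theorem 1** (Convex rate with an exponentially small floor)**.** *Under Assumption 1, for every $T\ge1$,*

$$\min_{t<T}\Delta_t\le\beta R^2\max\left\{\frac{15}T,\ \frac{36R^2}{\delta T^2},\ 16\cdot2^{-1/(360\sigma)}\right\}.\tag{3}$$

The bound is independent of dimension. It allows either branch of (1) to bind and places no limit on total drift.

**Theorem 2** (Convergence from a close start or with a small radius)**.** *Suppose Assumption 1 holds and the condition number is at most $\kappa$. Put*

$$r=\frac1{360\,\Lambda\log_2(256\kappa)}.$$

*If $\min\{R,\sqrt{8\kappa\delta}\}\le r$, then $\Delta_t\to0$. For $0<\varepsilon<\Delta_0$, a gap of at most $\varepsilon$ is reached within*

$$500\,\kappa\sqrt{\Delta_0/(\beta\delta)}+300\,\kappa\lceil\log_4(\Delta_0/\varepsilon)\rceil\tag{4}$$

*iterations.*

Appendices A.1–A.3 prove both theorems.

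**Where the logarithm comes from.** A step $s$ reduces squared distance by about $\|s\|^2$ or more, while the change of metric can cost about $\Lambda R^2\|s\|$. Charging each step separately therefore works only down to gaps of order $\beta R^2\sigma^2$. But the costs have signs, and their sum is a discrete line integral. Convexity forces the trajectory, timed by $\sum\eta_t$, to obey a square-root bound on its increments. Each dyadic time scale then contributes at most an $O(\sigma)$ fraction of the total progress, apart from a boundary term. Only logarithmically many scales matter.

## 4 A MATCHING FAMILY OF ATTRACTING CYCLES

**Theorem 3** (Stable failure with an exact target)**.** *There is an absolute constant $C\ge1$ with the following property. Let $\beta,\Lambda,R>0$ with $\sigma=\Lambda R\le1$, let $\hat\beta\in[0,\beta]$ and $\delta\in(0,\infty]$, and put*

$$\bar\kappa=\max\{e^{C/\sigma},\ CR^2/\delta\}.$$

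*In some dimension $n\le C\sigma^{-3}$ there exist:*

1. *a Gaussian policy $\mathcal N(\psi(\theta),\frac12I)$, with $\psi$ a smooth diffeomorphism, whose Fisher metric is $\Lambda$-Lipschitz and satisfies $I\preceq F\preceq4I$;*
2. *a $C^\infty$, strongly convex, $\beta$-smooth objective with condition number at most $\bar\kappa$;*
3. *a nonempty open set of starts satisfying Assumption 1 from which (1) approaches a periodic orbit, with $\Delta_t\ge\beta R^2/\bar\kappa$ for all $t$.*

*The Polyak branch binds at every step of these trajectories.*

The orbit is a polygon with $N$ equal sides in a hyperplane that misses the minimizer. It turns in many coordinate planes at different frequencies, so the area it sweeps per step is of order $\log N$ times its squared side length. The policy mean twists these planes as the remaining coordinate varies. This twist turns swept area into an outward push that exactly cancels the pull toward the minimizer. Appendices A.4–A.5 give the proof.

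**Corollary 1** (Matching thresholds)**.** *There are absolute constants $c_1,c_2,\kappa_0>0$ such that the following hold for instances of Assumption 1 of arbitrary dimension.*

1. *Let $\kappa\ge\kappa_0$ and $X=\Lambda\min\{R,\sqrt{\kappa\delta}\}\log\kappa$. If $X\le c_1$, then $\Delta_t\to0$ on every instance with condition number at most $\kappa$. If $X\ge c_2$, then $\inf_t\Delta_t>0$ on one such instance, of dimension $O(\log^3\kappa)$.*
2. *If $\sigma\le1$ and $\delta\ge R^2$, the supremum of $\inf_t\Delta_t/(\beta R^2)$ over instances lies between $e^{-C/\sigma}$ and $16\cdot2^{-1/(360\sigma)}$.*

*Proof.* Theorems 2 and 1 give the positive statements. For the failure in part 1, take $\kappa_0=e^C$ and $c_2=C^{3/2}$, and apply Theorem 3 with $R'=C/(\Lambda\log\kappa)$. Then $R'\le R$, $\Lambda R'\le1$ and $CR'^2/\delta\le\kappa$, so $\bar\kappa=\kappa$. In part 2, $\delta\ge R^2$ gives $\bar\kappa=e^{C/\sigma}$. □

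For large $\kappa$, the guaranteed basin of the uncapped method thus has radius $\Theta(1/(\Lambda\log\kappa))$. The largest trust radius that guarantees convergence from every start is $\Theta(1/(\Lambda^2\kappa\log^2\kappa))$.

## 5 THE ROLE OF FISHER GEOMETRY

The metric in Theorem 3 is flat, since it is the pullback of a constant metric. The failure comes from taking straight steps in a nonlinear parametrization. Natural parameters of an exponential family behave better, because the Fisher matrix is then the Hessian of the log-partition function.

**Proposition 1** (Hessian metrics)**.** *If $F=\nabla^2\Psi$ for some function $\Psi$, then Theorem 2 holds with $r=1/(20\Lambda)$. If also $\sigma\le1/20$, the last entry of (3) can be deleted.*

Even for exponential families, a radius can rarely be chosen independently of the objective.

**Proposition 2** (Two-cycles)**.** *Let $F$ be a positive-definite $C^1$ metric on $\mathbb R^n$ that is not a scalar function times a constant matrix. For all $\beta>0$, $\hat\beta\in[0,\beta]$ and $\delta\in(0,\infty]$, there is a strongly convex $\beta$-smooth quadratic on which (1) has an orbit of period two.*

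Appendix A.6 proves both propositions.

**Limitations.** The thresholds match up to absolute constants, which are large and not optimized. The logarithmic lower bound uses growing dimension, and we do not determine the threshold in a fixed dimension. As in the convergence theorems of Anonymous (2027), the objective is a general function of the policy parameters. We do not derive the hard objective from a reward. The results concern (1) with exact information and without a line search or cost cap. Enforcing strict descent would exclude the cycles.

## 6 CONCLUSION

On smooth convex objectives with a Lipschitz Fisher metric, the drift product in the analysis of CP-SPO can be replaced by an error floor that is exponentially small in $1/(\Lambda R)$. The floor cannot be removed uniformly in dimension. Under PL, the same logarithm fixes the order of both the guaranteed basin and the largest trust radius that ensures global convergence.

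## REPRODUCIBILITY STATEMENT

Appendix A contains the remaining proofs. They use no numerical experiments and have not been machine-checked.

## REFERENCES

F. Abdukhakimov, C. Xiang, D. Kamzolov, and M. Takáč. Stochastic gradient descent with preconditioned Polyak step-size. arXiv:2310.02093, 2023.

Anonymous. Beyond the trust radius: Objective-aware steps for policy learning. Under review at ICLR, 2027.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274, 2018.

A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

J. Bourgain. Sur les sommes de sinus. *Publications Mathématiques d'Orsay*, 84-01, 1984.

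P. L. Combettes and B. C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Analysis*, 78, 2013.

D. Davis and T. Jiang. A linearly convergent Gauss-Newton subgradient method for ill-conditioned problems. arXiv:2212.13278, 2022.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

S. Gunasekar, B. Woodworth, and N. Srebro. Mirrorless mirror descent: A natural derivation of mirror descent. In *AISTATS*, 2021.

E. Hazan and S. Kakade. Revisiting the Polyak step size. arXiv:1905.00313, 2019.

C. He, W. Gao, B. Jiang, M. Udell, and S. Zhang. New results on the Polyak stepsize: Tight convergence analysis and universal function classes. arXiv:2512.06231, 2025.

F. Orabona and R. D'Orazio. New perspectives on the Polyak stepsize: Surrogate functions and negative results. In *NeurIPS*, 2025.

B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

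O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

A. Soleymani, G. Farina, and P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 1936.

## A THEORETICAL SUPPORT

### A.1 A MULTISCALE BOUND FOR DISCRETE LINE INTEGRALS

Given points $x_t$ and positive numbers $\eta_t,E_t$, write

$$s_t=x_{t+1}-x_t,\qquad\tau_t=\sum_{k<t}\eta_k,\qquad\Omega_{ab}=\sum_{a\le t<b}\eta_tE_t.$$

**Lemma 1.** *Fix $i<j$ and put $H=\tau_j-\tau_i$. Let $Q>0$ and let $m\ge0$ be an integer with $QH\le2^{m+1}$. Suppose that*

$$\|s_t\|^2\le\tfrac54\eta_tE_t\min\{1,Q\eta_t\}\qquad(i\le t<j),\tag{5}$$

*and that, for all $i\le a<b\le j$ with $(a,b)\ne(i,j)$,*

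$$\|x_b-x_a\|^2\le3E_a(\tau_b-\tau_a).\tag{6}$$

*Let $f$ be a $K$-Lipschitz vector field on $\{x_i,\dots,x_{j-1}\}$ with $f(x_i)=0$. With $D=\max_{i\le t<j}\|x_t-x_i\|$,*

$$\Big|\sum_{i\le t<j}\langle f(x_t),s_t\rangle\Big|\le K\Big[(9m+14)\Omega_{ij}+\min\{6E_iH,(m+1)D^2\}\Big].$$

*Proof.* Let $P\subset\{i,\dots,j\}$ contain $i$ and $j$. Call a pair of consecutive elements of $P$ a *link*, and put

$$S(P)=\sum_{\text{links }(a,b)}\langle f(x_a),x_b-x_a\rangle.$$

Subdividing a link into pieces with chord lengths $l_1,l_2,\dots$ changes $S$ by at most $K\sum_{p<p'}l_pl_{p'}$. This is always at most $\frac K2(\sum l_p)^2$. For two or three pieces it is at most $K\sum l_p^2$.

**Step 1 – nested partitions.** For $0\le k\le m$, cut $[\tau_i,\tau_j)$ into $2^k$ half-open windows of length $h_k=2^{-k}H$. Among the indices $t$ for which $[\tau_t,\tau_{t+1})$ meets a window, call the one with least $E_t$ its *representative*, breaking ties by least index. Let $P_k$ consist of $i$, $j$ and the representatives at level $k$. Put $P_{-1}=\{i,j\}$, so that $S(P_{-1})=0$.

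Representatives are nondecreasing from left to right, and a window shares its representative with one of its halves. Hence $P_{k-1}\subset P_k$. Any three consecutive windows include both halves of a parent window. A link of $P_{k-1}$ therefore receives at most two new points.

**Step 2 – one scale.** Let $(a,b)$ be a link of $P_k$. Suppose $a$ is a representative, and let $W$ be the last window it represents. Then $b$ represents the next window, or $W$ is the final window and $b=j$. In both cases $\tau_b-\tau_{a+1}\le2h_k$. Unless $(a,b)=(i,j)$, (6) gives

$$\|x_b-x_a\|^2\le3E_a\eta_a+6E_ah_k.$$

The number $E_ah_k$ is at most the integral over $W$ of the step function equal to $E_t$ on $[\tau_t,\tau_{t+1})$. Different links have different $a$ and different $W$. These squared chords thus sum to at most $9\Omega_{ij}$.

If $a$ is not a representative, then $a=i$ and $b<j$ represents the first window. In this case $\tau_b-\tau_i\le h_k$, and the squared chord is at most $\min\{3E_ih_k,D^2\}$.

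No piece of a subdivided link equals $(i,j)$. Consequently

$$|S(P_k)-S(P_{k-1})|\le K\big[9\Omega_{ij}+\min\{3E_ih_k,D^2\}\big].$$

**Step 3 – the remaining points.** Every link $(a,b)$ of $P_m$ has $\tau_b-\tau_{a+1}\le2h_m\le4/Q$. Cauchy–Schwarz and (5) give

$$\frac12\Big(\sum_{a\le t<b}\|s_t\|\Big)^2\le\|s_a\|^2+\frac4Q\sum_{a<t<b}\frac{\|s_t\|^2}{\eta_t}\le5\Omega_{ab}.$$

Inserting all remaining indices therefore changes $S$ by at most $5K\Omega_{ij}$. Adding the bounds of Step 2 for $k=0,\dots,m$ and using $\sum_kh_k\le2H$ completes the proof. □

### A.2 A LOCAL PROGRESS BUDGET AND PROOF OF THEOREM 1

We use *local coordinates* $x=F(\theta_0)^{1/2}\theta$, in which $F(x_0)=I$. Since $F(\theta_0)\succeq I$, the transformed objective is still $\beta$-smooth and the transformed metric is still $\Lambda$-Lipschitz. The update remains $s_t=-\eta_tF(x_t)^{-1}g_t$. The numbers $\eta_t,d_t,\Delta_t$ are unchanged, so (2) remains valid.

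**Lemma 2** (Progress budget)**.** *In local coordinates, let $z$ be any point and $R>0$ any number with $\|x_0-z\|\le R$. Put $\sigma=\Lambda R$ and $E_t=L(x_t)-L(z)$. Suppose $\|\nabla L\|\le G$ on the closed ball $\mathcal B$ with centre $z$ and radius $2R$, and let $\varepsilon>0$ satisfy*

$$\sigma\log_2(8GR/\varepsilon)\le1/360.\tag{7}$$

*If $E_t>\varepsilon$ and $\eta_td_t\le E_t$ for all $t<T$, then $x_0,\dots,x_T\in\mathcal B$ and $\Omega_{0T}\le6R^2$.*

*Proof.* We use induction on $T$, the case $T=0$ being trivial. For $T\ge1$ we have $\varepsilon<E_0\le GR$, so $\sigma\le1/1080$. Set

$$Q=G^2/\varepsilon,\qquad m=\lceil\log_2(6G^2R^2/\varepsilon^2)\rceil,\qquad M=9m+14.$$

Then $M\le18\log_2(8GR/\varepsilon)$, so $\sigma M\le1/20$.

**Step 1 – preliminary bounds.** By induction $x_0,\dots,x_{T-1}$ lie in $\mathcal B$, where $\|F-I\|\le3\sigma$. Thus $\|s_t\|^2\le\frac54\eta_t^2\min\{d_t,G^2\}$ for $t<T$, which implies (5). Convexity gives $E_t\le\sqrt{d_t}\,\|x_t-z\|_{F(x_t)}$, so $\eta_tE_t\le E_t^2/d_t\le5R^2$. With the induction hypothesis, this yields $\Omega_{0T}\le11R^2$. Hence $Q\tau_T\le11G^2R^2/\varepsilon^2\le2^{m+1}$.

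For $y\in\mathcal B$, define $f_y(x)=(F(x)-I)(x-y)$. This field is $7\sigma$-Lipschitz on $\mathcal B$, and $f_z$ is $5\sigma$-Lipschitz there. By convexity,

$$\langle x_t-y,s_t\rangle+\langle f_y(x_t),s_t\rangle=-\eta_t\langle g_t,x_t-y\rangle\le-\eta_tE_t+\eta_t(L(y)-L(z)).$$

Expand $\|x_{t+1}-y\|^2$, use (5), and sum. For $0\le i<j\le T$ we obtain

$$\|x_j-y\|^2+\tfrac34\Omega_{ij}\le\|x_i-y\|^2+2(L(y)-L(z))(\tau_j-\tau_i)-2\sum_{i\le t<j}\langle f_y(x_t),s_t\rangle.\tag{8}$$

**Step 2 – comparison with earlier iterates.** We prove (6) for every pair $0\le i<j\le T$ by a second induction, on $j-i$. Take $y=x_i$ in (8), and note that $f_{x_i}(x_i)=0$. Lemma 1 requires (6) only for shorter pairs, so it applies. With $H=\tau_j-\tau_i$,

$$\|x_j-x_i\|^2+\tfrac34\Omega_{ij}\le2E_iH+14\sigma(M\Omega_{ij}+6E_iH)\le3E_iH+\tfrac34\Omega_{ij}.$$

This is (6) for $(i,j)$.

**Step 3 – comparison with $z$.** Take $y=z$, $i=0$ and $j=T$. Here $f_z(x_0)=0$ because $F(x_0)=I$. Also $D\le3R$, so $(m+1)D^2\le MR^2$. Lemma 1 and (8) give

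$$\|x_T-z\|^2+\tfrac34\Omega_{0T}\le R^2+10\sigma M(\Omega_{0T}+R^2)\le\tfrac32R^2+\tfrac12\Omega_{0T}.$$

Both conclusions follow. □

*Proof of Theorem 1.* Let $\varepsilon$ be the right side of (3), and suppose $\Delta_t>\varepsilon$ for all $t<T$. Take $z$ to be the minimizer and $G=2\beta R$. The third entry of (3) ensures (7), and (2) gives $\eta_td_t\le\Delta_t$. Lemma 2 yields $\sum_{t<T}\eta_t\Delta_t\le6R^2$. But by (2) and the first two entries of (3),

$$\eta_t\Delta_t>\min\{2\varepsilon/(5\beta),\sqrt{\delta\varepsilon/\beta}\}\ge6R^2/T,$$

a contradiction. □

### A.3 PROOF OF THEOREM 2

We divide the run into epochs. In Steps 1–4, $x_0$ and $\Delta_0$ refer to the start of the current epoch, and we use local coordinates there. Write $U=\kappa\sqrt{\Delta_0/(\beta\delta)}$.

**Step 1 – a nearby comparator.** We use the standard Ekeland-type argument for error bounds. Let $z$ minimize $\sqrt{\Delta(x)}+\frac{\sqrt\mu}2\|x-x_0\|$ over $\|x-x_0\|\le r$. If $z$ were interior with $\Delta(z)>0$, optimality would give $\|\nabla L(z)\|^2\le\mu\Delta(z)$. This contradicts $\|\nabla L(z)\|^2\ge(1-\Lambda r)d(z)>\mu\Delta(z)$. Therefore $\Delta(z)=0$ or $\|z-x_0\|=r$. In either case,

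$$\sqrt{\Delta(z)}+\tfrac{\sqrt\mu}2\|z-x_0\|\le\sqrt{\Delta_0}.\tag{9}$$

**Step 2 – small gap, any radius.** Suppose $0<\Delta_0\le\mu r^2/4$. By Step 1, $z$ is a minimizer within distance $R'=2\sqrt{\Delta_0/\mu}\le r$. Apply Lemma 2 with radius $R'$, $G=2\beta R'$ and $\varepsilon=\Delta_0/4$. Condition (7) holds because $8GR'/\varepsilon=256\kappa$.

The budget is $24\Delta_0/\mu$. By (2), each step with $\Delta_t>\Delta_0/4$ spends at least $\min\{\Delta_0/(10\beta),\frac12\sqrt{\delta\Delta_0/\beta}\}$. The gap therefore falls to $\Delta_0/4$ or below within $240\kappa+48U$ steps. Until then, $\Delta_t\le\frac\beta2(2R')^2=8\kappa\Delta_0$. Repeating these epochs gives $\Delta_t\to0$.

**Step 3 – large gap, close start.** Suppose $R\le r$ and $\Delta_0>\mu r^2/4$. Apply Lemma 2 to the minimizer $\theta^\star$, with radius $r$, $G=2\beta r$ and $\varepsilon=\mu r^2/4$. Here $8Gr/\varepsilon=64\kappa$. By (2), the regime of Step 2 is reached within

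$$\max\{60\kappa,12r\sqrt{\kappa/\delta}\}\le60\kappa+24U$$

steps.

**Step 4 – large gap, small radius.** Suppose $\delta\le r^2/(8\kappa)$ and $\Delta_0>\mu r^2/4$. Use $z$ from Step 1, and put

$$\varepsilon=\tfrac r4\sqrt{\mu\Delta_0}\ \ge\ \mu r^2/8\ \ge\ \beta\delta.$$

Step 1 gives $\sqrt{\Delta(z)}\le\sqrt{\Delta_0}-r\sqrt\mu/2$, and hence $\Delta(z)\le\Delta_0-2\varepsilon$. On the ball of radius $2r$ about $z$ we may take $G=\sqrt{2\beta\Delta_0}+3\beta r$. Then $Gr/\varepsilon\le4\sqrt{2\kappa}+24\kappa\le32\kappa$, so (7) holds with radius $r$.

Suppose $E_t>\varepsilon$ for all $t\le T$. The last inequality in (2) gives

$$\eta_td_t\le E_t-E_{t+1}+\beta\delta\le E_t\qquad(t<T).$$

Thus the trust cap keeps each step below the Polyak step for the level $L(z)$, and Lemma 2 gives $\Omega_{0T}\le6r^2$.

The function $E\mapsto E/\sqrt{E+\Delta(z)}$ is increasing, so $E_t/\sqrt{\Delta_t}\ge\varepsilon/\sqrt{\Delta_0}$. By (2) and the bound on $\delta$,

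$$\eta_tE_t\ge\min\left\{\frac{r^2}{20\kappa},\frac r4\sqrt{\frac\delta\kappa}\right\}\ge\frac r8\sqrt{\frac\delta\kappa}.$$

Hence $T\le48r\sqrt{\kappa/\delta}$. Since $r\sqrt{\kappa/\delta}\ge1$, some $t\le49r\sqrt{\kappa/\delta}$ has $E_t\le\varepsilon$. End the epoch there. Then $\Delta_t\le\Delta_0-\varepsilon$, so $\sqrt{\Delta_t}\le\sqrt{\Delta_0}-r\sqrt\mu/8$.

**Step 5 – total count.** Now let $\Delta_0$ and $U$ refer to the start of the run, and let $\varepsilon$ be the accuracy in (4). There are at most $8\sqrt{\Delta_0/\mu}/r$ epochs of Step 4, and together they take at most $392U$ steps. If $R\le r$, a single epoch of Step 3 replaces them. In the subsequent epochs of Step 2, the value of $U$ at least halves each time. These epochs take at most $96U+240\kappa\lceil\log_4(\Delta_0/\varepsilon)\rceil$ steps. Adding the counts proves (4). □

### A.4 A POLYGON WITH LOGARITHMIC AREA PER SIDE

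Give $\mathbb C^k$ the real inner product $\langle a,b\rangle=\operatorname{Re}\sum_j\bar a_jb_j$, and write $\mathrm i=\sqrt{-1}$.

**Lemma 3.** *Let $p\ge9$ be an integer and $N=4p$. There are $n'=O(\log^3N)$, a number $A\ge\frac1{90}\log p$, and points $y_t\in\mathbb C^{n'}$, $t\in\mathbb Z/N$, of a common norm at most $N$, such that $u_t=y_{t+1}-y_t$ satisfies*

$$\|u_t\|=1,\qquad\langle\mathrm iy_t,u_t\rangle=A,\qquad\langle u_t,y_j-y_t\rangle\ge\tfrac18\quad(j\ne t).$$

*Proof.* **Step 1 – a bounded sine sum.** For all $\alpha$ we have $|\sum_{k\le p}\sin(k\alpha)/k|\le1+\pi<5$. Indeed, for $0<\alpha\le\pi$, the terms with $k\le1/\alpha$ contribute at most $1$. Abel summation bounds the rest by $\alpha/\sin(\alpha/2)\le\pi$.

Let $H_p=\sum_{k\le p}1/k$, $J=\lceil2H_p^2\log(4N)\rceil$ and $w=H_p/J$. Draw $k_1,\dots,k_J$ independently from $\{1,\dots,p\}$ with probabilities $1/(kH_p)$. Put

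$$S_j=w\sum_{a\le J}\sin\big(k_a(2j-1)\pi/N\big),\qquad1\le j\le N.$$

Then $|\mathbb ES_j|<5$. By Hoeffding's inequality, $S_j$ differs from its mean by more than $1$ with probability at most $2e^{-J/(2H_p^2)}\le1/(2N)$. Fix an outcome with $|S_j|\le6$ for all $j$.

**Step 2 – rotation.** Put $\omega_a=2\pi k_a/N\le\pi/2$ and $c_a^2=w/(4\sin(\omega_a/2))$. Define $\xi_t=(c_ae^{\mathrm i\omega_at})_{a\le J}$. The squared distance

$$B_j=\|\xi_{t+j}-\xi_t\|^2=2\sum_ac_a^2(1-\cos\omega_aj)$$

satisfies $B_j-B_{j-1}=S_j$. Thus $0\le B_1\le6$, and polarization gives

$$\langle\xi_{t+1}-\xi_t,\xi_{t+j}-\xi_t\rangle=\tfrac12(B_1+S_j)\ge\tfrac12B_1-3\qquad(1\le j<N).$$

Moreover $\|\xi_t\|^2=\sum_ac_a^2\le H_pN/8$, and

$$\langle\mathrm i\xi_t,\xi_{t+1}-\xi_t\rangle=\sum_ac_a^2\sin\omega_a=\frac w2\sum_a\cos(\omega_a/2)\ge H_p/3.$$

**Step 3 – separation.** Choose real unit vectors $\zeta_t$, $t\in\mathbb Z/N$, with $|\langle\zeta_t,\zeta_j\rangle|\le1/2$ for $j\ne t$, and with $\zeta_t\perp\zeta_j$ when $t-j$ is odd. To obtain them, use one coordinate block for each parity, of dimension $\lceil17\log N\rceil$. Normalized random sign vectors work by Hoeffding's inequality and a union bound. Then $\|\zeta_{t+1}-\zeta_t\|^2=2$, and for $j\ne t$,

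$$\langle\zeta_{t+1}-\zeta_t,\zeta_j-\zeta_t\rangle=1+\langle\zeta_{t+1},\zeta_j\rangle-\langle\zeta_t,\zeta_j\rangle\ge\tfrac12,$$

because one of the two inner products vanishes.

Set $y_t=(\xi_t,\sqrt{12}\,\zeta_t)/\sqrt{24+B_1}$. The sides have length one, and the norms are equal and at most $N$. For $j\ne t$,

$$\langle u_t,y_j-y_t\rangle\ge\frac{3+B_1/2}{24+B_1}\ge\frac18.$$

The real block contributes nothing to $\langle\mathrm iy_t,u_t\rangle$. This quantity is therefore independent of $t$ and at least $H_p/90$. □

### A.5 PROOF OF THEOREM 3

We use the following extension theorem of Azagra et al. (2018). Let $\mathcal E\subset\mathbb R^n$ be any set, and let $M>0$. Suppose that values $l(x)$ and vectors $\gamma(x)$ satisfy

$$l(x')-l(x)-\langle\gamma(x),x'-x\rangle\ge\frac{\|\gamma(x')-\gamma(x)\|^2}{2M}\qquad(x,x'\in\mathcal E).\tag{10}$$

Then some convex $M$-smooth function on $\mathbb R^n$ has these values and gradients on $\mathcal E$.

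By scaling the objective, we may assume $\beta=64$. Take the polygon of Lemma 3, with $p$ to be fixed in Step 1. Work in $\mathbb R\times\mathbb C^{n'}$, so that $n=2n'+1$, and set

$$\rho=\frac R4,\qquad\ell=\min\Big\{\frac\rho N,\frac{\sqrt\delta}2\Big\},\qquad\lambda=\frac{33}{\rho A},\qquad x_t=(\rho,\ell y_t),\qquad s_t=(0,\ell u_t).$$

The points $x_t$ will form the orbit, and $0$ will be the minimizer. We have $\|x_t\|\le\sqrt2\rho$, and all distances among $0,x_0,\dots,x_{N-1}$ are at most $2\rho$.

**Step 1 – the policy.** Consider the twist $\psi_0(h,y)=(h,e^{-\mathrm i\lambda h}y)$. It agrees with the identity to first order at $0$. If $\lambda R\le1/2$, then $\|D^2\psi_0\|\le2\lambda+2\lambda^2R\le3\lambda$ on $B(0,2R)$.

Fix a smooth radial cutoff $\varphi$, equal to $1$ on the unit ball and to $0$ outside the ball of radius two. Its first two derivatives have operator norms bounded independently of $n$. Suppose a map vanishes to first order at $a$ and has second derivative bounded by $K$ on $B(a,2\varrho)$. By Taylor's theorem and the product rule, its product with $\varphi((x-a)/\varrho)$ has second derivative $O(K)$, for every $\varrho>0$. We use this twice:

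$$\psi_1=\mathrm{id}+\varphi(\cdot/R)(\psi_0-\mathrm{id}),\qquad\psi=\psi_1-\sum_t\varphi\big((\cdot-x_t)/\varrho\big)(\psi_1-\mathcal T_t).$$

Here $\mathcal T_t$ is the affine Taylor polynomial of $\psi_1$ at $x_t$. We choose $\varrho$ so small that the closed balls of radius $2\varrho$ about the $x_t$ are disjoint and lie in $B(0,R)\setminus\{0\}$. Thus $\|D^2\psi\|\le C_1\lambda$ for an absolute constant $C_1\ge1$. Also $D\psi(0)=I$, and $\psi$ is the identity outside $B(0,2R)$.

Now fix $p=\lceil\exp(10^5C_1/\sigma)\rceil$. Then $A\ge1056C_1/\sigma$, so $\lambda\le\Lambda/(8C_1)$. In particular $\lambda R\le1/2$, as required above, and $\|D\psi-I\|\le2RC_1\lambda\le1/4$. Hence $\psi$ is a diffeomorphism.

The Fisher metric of $\mathcal N(\psi(\theta),\frac12I)$ is $F=2D\psi^\top D\psi$. It satisfies $I\preceq F\preceq4I$ and has Lipschitz constant at most $5C_1\lambda\le\Lambda$. Near $x_t$ it equals a constant matrix $F_t$, whose quadratic form is

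$$(\dot h,\dot y)\mapsto2\big(\dot h^2+\|\dot y-\mathrm i\lambda\ell\dot h\,y_t\|^2\big).$$

All the matrices $F_t$ have the same trace.

**Step 2 – values and gradients.** Prescribe value $0$ and gradient $0$ at the origin. At $x_t$, prescribe the value $\bar\Delta=(1+\hat\beta/2)\ell^2$ and the gradient

$$g_t=-\tfrac12F_ts_t=(\lambda A\ell^2,-\ell u_t)=(33\ell^2/\rho,-\ell u_t).$$

Then $d=\ell^2/2$ and $q=\ell^2/4$, so the Polyak root is $\eta=2$. The trust cap is strictly inactive, because $\eta^2d/2=\ell^2<\delta$. These data therefore make (1) send $x_t$ to $x_{t+1}$.

Since the $y_t$ have equal norms, $\langle u_t,y_t\rangle=-1/2$. The left side of (10) takes the following values.

| Pair $(x,x')$ | Left side of (10) | Lower bound |
|---|---|---|
| $(x_t,x_j)$, $j\ne t$ | $\ell^2\langle u_t,y_j-y_t\rangle$ | $\ell^2/8$ |
| $(0,x_t)$ | $\bar\Delta$ | $\ell^2$ |
| $(x_t,0)$ | $(33+\frac12)\ell^2-\bar\Delta$ | $\ell^2/2$ |

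All gradient differences have norm at most $2\ell$, since $\ell/\rho\le1/N\le1/36$.

Subtract from these data the values and gradients of $\frac{\mu_0}2\|x\|^2$, where $\mu_0=\ell^2/(32\rho^2)$. The left sides remain at least $\ell^2/16$, and the gradient differences are at most $2.1\ell$. Since $2.1^2/120<1/16$, inequality (10) now holds strictly for distinct points with $M=60$.

**Step 3 – the objective.** Extend the prescribed data at each $x_t$ to a quadratic with Hessian $F_t/4$ on a small ball. At the origin use the Hessian $F(x_0)/4$. After subtracting $\frac{\mu_0}2\|x\|^2$, all these Hessians lie between $0$ and $60I$, so (10) holds within each ball. It holds between sufficiently small balls by strictness and continuity.

Apply the extension theorem and add back $\frac{\mu_0}2\|x\|^2$. Then convolve with a smooth radial probability density of sufficiently small support. Near each of the $N+1$ centres, convolution adds a constant proportional to the trace of the Hessian. These traces agree, so we subtract the common constant.

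The resulting function $L$ is $C^\infty$, $\mu_0$-strongly convex and $64$-smooth. It equals the prescribed quadratics near the centres. In particular, its minimum is $L(0)=0$.

**Step 4 – attraction.** Near $x_t$, write $v=F_t^{-1}g$. Then $Dv=I/4$, $\nabla d=g/2$ and $\nabla q=v/2$. Differentiate $\Delta=\eta d+\hat\beta\eta^2q/2$ at $x_t$, where $\eta=2$ and $v=-s_t/2$. This gives

$$g=\tfrac12(1+\hat\beta)\ell^2\,\nabla\eta+g+\hat\beta v.$$

The Jacobian of the update $x\mapsto x-\eta v$ at $x_t$ is therefore

$$\tfrac12I-v\nabla\eta^\top=\frac12I+\frac{\hat\beta}{2(1+\hat\beta)}\frac{s_ts_t^\top}{\ell^2}.$$

Its norm is less than one. For a sufficiently small common radius, the update thus maps the ball about $x_t$ into the ball about $x_{t+1}$ and contracts the distance to the centre by a fixed factor. Shrink this radius so that, on all these balls, the cap is inactive, $\Delta\ge\ell^2/2$ and $\|x\|_{F(x)}\le R$. The last condition is achievable because $2\|x_t\|\le R/\sqrt2$. The open ball about $x_0$ is the required set of starts.

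**Step 5 – parameters.** Strong convexity and $F\preceq4I$ give $d\ge\mu_0\Delta/2$. The condition number is therefore at most

$$256/\mu_0=512R^2/\ell^2=512\max\{16N^2,4R^2/\delta\}.$$

Since $\log N=O(1/\sigma)$, this is at most $\bar\kappa$ for a large absolute constant $C$, and $n\le C\sigma^{-3}$. Finally, $\Delta_t\ge\ell^2/2\ge64R^2/\bar\kappa$. □

### A.6 PROOFS FOR SECTION 5

*Proof of Proposition 1.* We show that Lemma 2 holds with (7) replaced by $\sigma\le1/20$. The proofs of Theorems 1 and 2 then apply unchanged.

A linear change of coordinates preserves the Hessian property. In local coordinates, use the standard Bregman potential

$$V(x)=\Psi(z)-\Psi(x)-\langle\nabla\Psi(x),z-x\rangle.$$

Its gradient $F(x)(x-z)$ is $(1+5\sigma)$-Lipschitz on $\mathcal B$. On that ball, $2V(x)$ lies between $(1-3\sigma)\|x-z\|^2$ and $(1+3\sigma)\|x-z\|^2$.

Suppose $x_t\in\mathcal B$ and $V(x_t)\le V(x_0)$. Convexity and $\eta_td_t\le E_t$ give $\|x_{t+1}-z\|_{F(x_t)}\le\|x_t-z\|_{F(x_t)}$. Hence $\|x_{t+1}-z\|\le\frac{1+3\sigma}{1-3\sigma}R\le2R$. Smoothness of $V$ now yields

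$$V(x_{t+1})\le V(x_t)-\eta_tE_t+\frac{1+5\sigma}{2(1-3\sigma)}\eta_tE_t\le V(x_t)-\tfrac14\eta_tE_t.$$

By induction the iterates stay in $\mathcal B$, and $\Omega_{0T}\le4V(x_0)\le6R^2$. □

*Proof of Proposition 2.* The hypothesis forces $n\ge2$. We first find $x$ and $w$ such that $F(x)w$ and $F(x+w)w$ are not parallel, and $w^\top Fw\le2\delta$ at both points.

If there were no such pair, differentiation would show that $F(x)^{-1}DF(x)[w]w$ is parallel to $w$ for all $x,w$. Its components $Q_i$ are quadratic forms in $w$ with $Q_iw_j=Q_jw_i$. It therefore equals $(\alpha^\top w)w$ for some vector $\alpha=\alpha(x)$. The tensor $\partial_kF_{ij}-\alpha_kF_{ij}$ is then symmetric in $(i,j)$ and antisymmetric in $(k,j)$, so it vanishes. Thus $F/\operatorname{tr}F$ is constant, contrary to the hypothesis.

For such a pair, put

$$u_-=\frac{F(x)w}{w^\top F(x)w},\quad u_+=\frac{F(x+w)w}{w^\top F(x+w)w},\quad a=\frac{u_++u_-}2,\quad c=\frac{u_+-u_-}2.$$

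Then $a^\top w=1$, $c^\top w=0$ and $c\ne0$. By scaling, assume $\beta=2\|a\|^2+\|c\|^2+2$. Let $P$ be the orthogonal projector onto $\{w,c\}^\perp$, set $k=\frac34+\frac12\hat\beta\|w\|^2$, and define

$$L(x+w/2+\xi)=(a^\top\xi)^2+\frac{(c^\top\xi+2k)^2}{4k}+\|P\xi\|^2.$$

This quadratic is strongly convex and $\beta$-smooth, with minimum zero. Its gradients at $x$ and $x+w$ are $-u_-$ and $u_+$. At both points its value is $1+\frac12\hat\beta\|w\|^2$.

The step directions are thus $w$ and $-w$. In terms of the displacement $s$, the root equation reads $\Delta=-g^\top s+\frac12\hat\beta\|s\|^2$. It is solved by $s=w$ at $x$ and by $s=-w$ at $x+w$. Both displacements fit the trust radius, so the two points form an orbit. □
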